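# From diagonal to feedbackwise convergence of convex equilibrium problems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J45, 49J40, 47J20, 54C65, 91A10.

*Key words and phrases.* Equilibrium problems, Γ-convergence, Mosco-convergence, quasi-variational inequalities, continuous selections, essential norm.

## Abstract

The weak Γ-convergence and the Mosco-convergence of equilibrium problems due to Hintermüller and Stengl require a lower bound on the diagonal only. They are therefore weaker than classical convergence along every feedback sequence. It is shown that the difference disappears after a change of the functionals which preserves the equilibria under all linear perturbations. This holds for problems that are convex and lower semi-continuous in the control, on bounded, closed, convex subsets of separable reflexive spaces, provided that the limit is also a limit of its own constant sequence. In Hilbert spaces the cost of the change is determined. For Mosco-convergence, half the modulus of strong convexity can be retained, and in general no more. On sets with non-empty interior, an essential norm inequality gives the exact convexity and smoothness constants that can be reached for a linear, possibly non-symmetric operator.

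## 1 Introduction

Optimization problems, Nash games and quasi-variational inequalities (abbr.: QVIs) can all be described by a functional $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ of a *control* $v$ and a *feedback* $u$, where $U_{\rm ad}$ is a subset of a reflexive Banach space $U$. A point $u$ is an *equilibrium* if it minimizes $\mathcal E(\cdot,u)$. Hintermüller and Stengl [HS21] extended Γ-convergence to this setting. Let $\tau$ be the weak or the norm topology, and consider the following conditions on sequences in $U_{\rm ad}$:

- **(D)** If $u^n\rightharpoonup u$, then $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.
- **(F)** If $u^n\rightharpoonup u$ and $v^n\rightharpoonup v$, then $\mathcal E(v,u)\le\liminf_n\mathcal E_n(v^n,u^n)$.
- **(R)** If $u^n\rightharpoonup u$ and $v\in U_{\rm ad}$, then some sequence $v^n\xrightarrow{\tau}v$ satisfies $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.

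We call (D) together with (R) *diagonal* convergence, and (F) together with (R) *feedbackwise* convergence. We add *in the weak sense* or *in the Mosco sense* when $\tau$ is the weak or the norm topology, respectively. Diagonal convergence is the new concept of [HS21, Definitions 8 and 9]. Feedbackwise convergence [HS21, Definition 10] is the classical convergence of $\mathcal E_n(\cdot,u^n)$ to $\mathcal E(\cdot,u)$.

In [HS21] the two notions are separated by the inner product $\mathcal E(v,u)=(v,u)$. However, this functional describes the same problem as $\frac12\|v\|^2$, for which they agree. This suggests the following question:

*Does diagonal convergence cover more problems than feedbackwise convergence, or only more ways of writing them down?*

One might expect more problems. The functional attached to a linear QVI in [HS21] contains the term $\langle A_{\rm anti}u,v\rangle$, where $A_{\rm anti}$ is the anti-symmetric part of the operator. This term vanishes on the diagonal, but it has no potential, and in general it has no compactness either.

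We show that the opposite is true for convex problems on bounded, closed, convex subsets of separable reflexive spaces. Suppose that a sequence converges diagonally and that its limit is also a diagonal limit of its own constant sequence. Then it is equivalent to a feedbackwise convergent sequence (Theorem 4). The condition on the limit cannot be omitted, but it is automatic for the least Mosco limit of an equi-Lipschitz sequence (Theorem 6).

In Hilbert spaces we also determine what the change costs. In the Mosco case, a modulus of strong convexity $\mu$ can be turned into $\mu/2$, and this is optimal (Theorem 7). If $U_{\rm ad}$ has an interior point and $0\le\mu<\Lambda$, a bounded linear operator $A$ is the diagonal gradient of a $\mu$-convex, feedbackwise continuous functional with $\Lambda$-Lipschitz gradient if and only if

$$\Big\|A-\tfrac{\Lambda+\mu}{2}\,\mathrm{id}\Big\|_e\le\tfrac{\Lambda-\mu}{2},$$

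where $\|\cdot\|_e$ is the essential norm (Theorem 10). We also characterize the nonlinear operators which have such a functional for some $0<\mu<\Lambda$. They include all strongly monotone Lipschitz operators on $U_{\rm ad}$ (Theorem 12).

Earlier stability results for games and QVIs give sufficient conditions on a fixed description of the problem; see [LM97], [GP09], [JW14], [KS19] and, recently, [CFL26]. To our knowledge, the effect of changing the description has not been studied for the notions above. Monotone operators can be represented by saddle functions [Kra85], but for an anti-symmetric operator this just returns $\langle A_{\rm anti}u,v\rangle$. The separation of a monotone and a compact argument is classical [Lio69, Chapter 2]. There it is a hypothesis, and the monotone part need not have a potential.

Our main tool is an insertion theorem built on Michael's selection theory [Mic56]. It is related to Nepomnyashchii's continuous multivalued selections [Nep85] and to the sandwich theorems of [GOY03]. The version needed here combines two different topologies and controls the contact set of the conjugates. The passage to smooth functionals adapts a device from smooth convex interpolation [THG17], [ALM18].

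Section 2 introduces equivalence and gives an explicit example. Section 3 contains the main theorem and its refinements. Section 4 treats smooth functionals for QVIs.

## 2 Equivalent Equilibrium Problems

Throughout, $U$ is a real, separable, reflexive Banach space, and $U_{\rm ad}\subseteq U$ is non-empty, bounded, closed and convex. Its weak topology is then compact and induced by a metric $d$. Functions on subsets of $U$ are extended by $+\infty$. Subdifferentials, gradients and conjugates always refer to the first argument. Hilbert spaces are identified with their duals, and a function $g$ on a Hilbert space is *$\mu$-convex* if $g-\frac\mu2\|\cdot\|^2$ is convex.

**Definition 1** (Equivalence)**.** A functional $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ is a *convex problem* if every $\mathcal E(\cdot,u)$ is proper, convex and lower semi-continuous. Two convex problems $\mathcal E$ and $\tilde{\mathcal E}$ are *equivalent* if

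$$\partial\mathcal E(u,u)=\partial\tilde{\mathcal E}(u,u)\quad\text{for all }u\in U_{\rm ad}.$$

Equivalence means that $\mathcal E(v,u)-\langle y,v\rangle$ and $\tilde{\mathcal E}(v,u)-\langle y,v\rangle$ have the same equilibria for every $y\in U^*$. By the sum rule, it persists when one adds a term that is convex and continuous in $v\in U$, such as a distance penalty.

**Definition 2** (Continuity)**.** A convex problem $\mathcal E$ is *diagonally continuous*, respectively *feedbackwise continuous*, if the constant sequence $\mathcal E_n=\mathcal E$ converges to $\mathcal E$ in the corresponding way.

### 2.1 Quasi-Variational Inequalities

Let $U$ be a Hilbert space and let $A\in\mathcal L(U)$ be monotone, with symmetric part $A_{\rm sym}$ and anti-symmetric part $K$. Let $f:U_{\rm ad}\to U$ be completely continuous, i.e., continuous from the weak to the norm topology. Let $C:U_{\rm ad}\rightrightarrows U_{\rm ad}$ have non-empty, closed, convex values, and assume that $C(u^n)$ Mosco-converges to $C(u)$ whenever $u^n\rightharpoonup u$. In [HS21, Section 2.3] the QVI $f(u)\in Au+N_{C(u)}(u)$ is described by

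$$\mathcal E^{\rm QVI}(v,u)=\tfrac12(A_{\rm sym}v,v)+(Ku,v)-(f(u),v)+I_{C(u)}(v),$$

where $I$ denotes the indicator function and $N$ the normal cone.

This functional is diagonally continuous in the Mosco sense. It violates (F) if $K$ is not compact and $C(u)=U_{\rm ad}$ is the unit ball: take $u^n\rightharpoonup0$ with $\inf_n\|Ku^n\|>0$ and $v^n=-tKu^n$ for small $t>0$.

Now choose finite-rank orthogonal projections $P_m$ that converge strongly to the identity, and replace $(Ku,v)$ by

$$k(v,u):=\sup_{m\ge1}\Big[(KP_mu,P_mv)-\frac1m\Big].$$

The function $k$ is convex and uniformly Lipschitz in $v$, and jointly weakly lower semi-continuous. It is weakly continuous in $u$, because $\{P_mKP_mv\}_m$ is relatively compact. Moreover, $k(u,u)=0$ and

$$\frac{k(u+tw,u)}{t}=\sup_{m\ge 1}\Big[(P_mKP_mu,w)-\frac1{tm}\Big]\to(Ku,w)\quad\text{as }t\searrow0 .$$

Hence the new functional is equivalent to $\mathcal E^{\rm QVI}$ and feedbackwise continuous in the Mosco sense. In the general case, continuous selections will take the place of the projections.

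## 3 Passing to Feedbackwise Convergence

We use two classical results.

**(M1)** [Mic56, Theorem 3.2″ and Lemma 5.2] A lower semi-continuous mapping from a metric space to the non-empty, closed, convex subsets of a separable Banach space has a continuous selection. It even has countably many continuous selections whose values are dense in each image.

**(M2)** [Mos71] A sequence of proper, convex, lower semi-continuous functions on a reflexive space Mosco-converges to such a function if and only if the conjugates Mosco-converge to its conjugate.

Let $B\subseteq U$ be non-empty, bounded, closed and convex, and let $X$ be a metric space. For $g:B\times X\to\mathbb R\cup\{+\infty\}$ consider the parametric versions of (F) and (R):

- **(F′)** If $x^n\to x$ and $v^n\rightharpoonup v$, then $g(v,x)\le\liminf_n g(v^n,x^n)$.
- **(R′)** If $x^n\to x$ and $v\in B$, then some sequence $v^n\xrightarrow\tau v$ in $B$ satisfies $\limsup_n g(v^n,x^n)\le g(v,x)$.

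Condition (R′) says that the epigraph of $g(\cdot,x)$ in $(B,\tau)\times\mathbb R$ is a lower semi-continuous function of $x$.

**Theorem 3** (Insertion)**.** *Let $\varphi,\psi:B\times X\to\mathbb R\cup\{+\infty\}$ satisfy the following assumptions:*

*(i) Every $\varphi(\cdot,x)$ is proper, convex and lower semi-continuous, and $\varphi$ satisfies (R′).*

*(ii) The function $\psi$ satisfies (F′), and $\varphi\le\psi$.*

*Then there is a function $h$ with $\varphi\le h\le\psi$ which is proper and convex in $v$ and satisfies both (F′) and (R′). It can be chosen such that, for all $(y,x)\in U^*\times X$,*

$$h^*(y,x)=\psi^*(y,x)\iff\varphi^*(y,x)=\psi^*(y,x).\tag{1}$$

*Proof.* We construct the conjugate of $h$. Let $R:=\sup_{v\in B}\|v\|$ and let $(y_j)_{j\ge1}$ be dense in $U^*$. With its weak topology, $B$ is affinely homeomorphic to a compact convex subset of $\ell^2$. So (M1) applies in $(B,\tau)\times\mathbb R$ for both choices of $\tau$. By weak compactness, $\varphi^*$ is finite.

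*Step 1: Selections.* Put $a_j(x):=\psi^*(y_j,x)\in[-\infty,\infty)$. By (F′) and weak compactness, $a_j$ is upper semi-continuous. Baire's theorem gives continuous functions $a_{jk}:X\to\mathbb R$ with $a_{jk}\searrow a_j$ as $k\to\infty$. The function

$$\varphi_k(v,x):=\max\Big\{\varphi(v,x),\ \max_{i\le k}\big(\langle y_i,v\rangle-a_{ik}(x)\big)\Big\}$$

satisfies assumption (i), and $\varphi_k\le\psi$. For $j\le k$ define the convex sets

$$S_{jk}(x):=\Big\{(v,c)\in B\times\mathbb R:\ \varphi_k(v,x)\le c<\langle y_j,v\rangle-a_j(x)+\tfrac1k\Big\}.$$

If $a_j(x)=-\infty$, this is the epigraph of $\varphi_k(\cdot,x)$. Otherwise it contains $(v,\psi(v,x))$ for a maximizer $v$ of $\langle y_j,\cdot\rangle-\psi(\cdot,x)$. In both cases it is non-empty.

The mapping $S_{jk}$ is lower semi-continuous. Indeed, let $(v,c)\in S_{jk}(x)$ and $x^n\to x$. Take $v^n$ from (R′) for $\varphi_k$ and put $c^n:=\max\{c,\varphi_k(v^n,x^n)\}$. Then $c^n\to c$, and the upper semi-continuity of $a_j$ gives $(v^n,c^n)\in S_{jk}(x^n)$ for large $n$.

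Taking closures preserves lower semi-continuity. By (M1), the closure of $S_{jk}$ has a continuous selection $(v_{jk},c_{jk})$. The affine functions $\ell_{jk}(y,x):=\langle y,v_{jk}(x)\rangle-c_{jk}(x)$ satisfy

$$\ell_{jk}\le\varphi^*,\qquad\ell_{jk}(y_j,x)\ge a_j(x)-\tfrac1k,\qquad\ell_{jk}(y_i,x)\le a_{ik}(x)\quad\text{for }i\le k.\tag{2}$$

*Step 2: Continuity.* The function $H_0:=\sup\{\ell_{jk}:1\le j\le k<\infty\}$ is convex and $R$-Lipschitz in $y$, and lower semi-continuous in $x$. The first two inequalities in (2) and the density of $(y_j)$ give $\psi^*\le H_0\le\varphi^*$. For $m\ge i$, the third gives

$$H_0(y_i,x)\le\max\Big\{\max_{j\le k\le m}\ell_{jk}(y_i,x),\ a_{im}(x)\Big\}.$$

The right-hand side is continuous in $x$. As $m\to\infty$, it tends to $\max\{H_0(y_i,x),a_i(x)\}=H_0(y_i,x)$. Thus $H_0(y_i,\cdot)$ is an infimum of continuous functions, so it is upper semi-continuous as well. By the Lipschitz bound, $H_0(y,\cdot)$ is continuous for every $y$.

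*Step 3: The contact set.* By (M1) there are continuous selections $(w_j,b_j)$, $j\ge1$, of the epigraph of $\varphi(\cdot,x)$ with dense values. List each of them infinitely often and put

$$r_j(y,x):=\langle y,w_j(x)\rangle-\max\{b_j(x),-j\}.$$

Then $\sup_jr_j=\varphi^*$ and $r_j(y,x)\le R\|y\|+j$. Define

$$H:=\sum_{j\ge1}2^{-j}\max\{H_0,r_j\}.$$

The $j$-th maximum is bounded in modulus by $|H_0|+R\|y\|+j$. Hence the series converges uniformly for bounded $y$, locally in $x$. So $H$ is convex and $R$-Lipschitz in $y$ and continuous in $x$, and $\psi^*\le H\le\varphi^*$. If $\varphi^*(y,x)>\psi^*(y,x)$, then $r_j(y,x)>\psi^*(y,x)$ for some $j$, and therefore $H(y,x)>\psi^*(y,x)$.

*Step 4: Conjugation.* Let $h(v,x):=\sup_y[\langle y,v\rangle-H(y,x)]$. Then $h(\cdot,x)$ is proper and convex, $h^*=H$, and $\varphi=\varphi^{**}\le h\le\psi^{**}\le\psi$. In particular $h=+\infty$ outside $B$, and Step 3 gives (1). As a supremum of functions that are continuous on $(B,\text{weak})\times X$, $h$ satisfies (F′). It remains to prove (R′). Let $x^n\to x$.

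Suppose that $\tau$ is the norm topology, and let $y^n\rightharpoonup y$. All selections are norm continuous, so $\ell_{jk}(y^n,x^n)\to\ell_{jk}(y,x)$ and $r_j(y^n,x^n)\to r_j(y,x)$. Taking suprema and summing, we get $H(y,x)\le\liminf_nH(y^n,x^n)$. Since also $H(y,x^n)\to H(y,x)$, the functions $H(\cdot,x^n)$ Mosco-converge to $H(\cdot,x)$. Now (M2) yields (R′).

Suppose that $\tau$ is the weak topology. On the compact metrizable space $B$, every subsequence of $h(\cdot,x^n)$ has a Γ-convergent subsequence [DM93, Chapter 8]. Its limit $g$ is convex and lower semi-continuous. Minimal values converge under continuous perturbations, so $g^*(y)=H(y,x)$ for all $y$. Thus $g=h(\cdot,x)$. Consequently the whole sequence Γ-converges to $h(\cdot,x)$, which yields (R′). □

We now choose an upper function that is finite only on the diagonal.

**Theorem 4** (From diagonal to feedbackwise convergence)**.** *Fix either the weak or the Mosco sense. Let $\mathcal E_n$ and $\mathcal E$ be convex problems such that $\mathcal E_n$ converges diagonally to $\mathcal E$ and $\mathcal E$ is diagonally continuous. Then there are convex problems $\tilde{\mathcal E}_n\ge\mathcal E_n$ and $\tilde{\mathcal E}\ge\mathcal E$ with the following properties:*

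*(i) They are equivalent to $\mathcal E_n$ and $\mathcal E$, respectively, and have the same values on the diagonal.*

*(ii) The sequence $\tilde{\mathcal E}_n$ converges feedbackwise to $\tilde{\mathcal E}$, and $\tilde{\mathcal E}$ is feedbackwise continuous.*

*If all $\mathcal E_n$ are diagonally continuous, then all $\tilde{\mathcal E}_n$ can be chosen feedbackwise continuous.*

*Proof.* Write $\mathcal E_\infty:=\mathcal E$, $B:=U_{\rm ad}$ and $X:=(\mathbb N\cup\{\infty\})\times U_{\rm ad}$. Give distinct points $(n,u)$ and $(m,\bar u)$ the distance $d(u,\bar u)+\frac1n+\frac1m$, where $\frac1\infty=0$. Points with finite index are then isolated. For $x=(n,u)$ put

$$\varphi(v,x):=\mathcal E_n(v,u),\qquad\psi(v,x):=\mathcal E_n(u,u)+I_{\{u\}}(v).$$

We check (R′) for $\varphi$ and (F′) for $\psi$ along $(n_k,u^k)\to(\infty,u)$. If either failed, it would fail along a subsequence on which $n_k$ is identically $\infty$ or is finite and strictly increasing. The first case is excluded by the diagonal continuity of $\mathcal E$. The second is excluded by diagonal convergence, after filling in the missing feedbacks by $u$.

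Take $h$ from Theorem 3 and put $\tilde{\mathcal E}_n(v,u):=h(v,(n,u))$. Then (ii) follows from (F′) and (R′). Since $\varphi\le h\le\psi$, the diagonal values are unchanged. If $\mathcal E_n(u,u)=\infty$, both subdifferentials at $(u,u)$ are empty. Otherwise $\psi^*(y,x)=\langle y,u\rangle-\mathcal E_n(u,u)$, and the Fenchel equality together with (1) gives

$$y\in\partial\mathcal E_n(u,u)\iff\varphi^*(y,x)=\psi^*(y,x)\iff h^*(y,x)=\psi^*(y,x)\iff y\in\partial\tilde{\mathcal E}_n(u,u).$$

This proves (i). For the last assertion, use the metric $d(u,\bar u)+|\frac1n-\frac1m|$ instead. □

The continuity of $\mathcal E$ cannot be dropped, because a diagonal limit may be raised arbitrarily off the diagonal. On $[-1,1]$, for example, $\mathcal E_n=0$ converges diagonally to $\mathcal E(v,u)=\mathbf 1_{\mathbb Q}(u)|v-u|$, and the graph of $u\mapsto\partial\mathcal E(u,u)$ is not closed. On the other hand, Γ-convergence on $[-1,1]$ is metrizable, so every feedbackwise limit is feedbackwise continuous. For such a limit the corresponding graph is closed.

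Theorem 4 also allows us to remove, for convex problems, the joint lower semi-continuity and the assumption on the domains from [HS21, Theorem 5]. For the QVIs of Section 2.1, existence is already known from [KS19, Theorem 4.4].

**Corollary 5** (Existence)**.** *Every convex problem that is diagonally continuous in the weak sense has an equilibrium.*

*Proof.* Pass to an equivalent feedbackwise continuous problem $\tilde{\mathcal E}$. Its best response operator $u\mapsto\operatorname{argmin}\tilde{\mathcal E}(\cdot,u)$ has non-empty convex values. By (F) and (R), its graph is weakly closed. Since $U_{\rm ad}$ is convex and weakly compact, this operator has a fixed point [Gli52]. □

### 3.1 Application to Lipschitz Problems

The functionals in Theorem 4 may take the value $+\infty$ even if the given ones do not. Under a Lipschitz bound this can be avoided, and a suitable limit always exists. The next result also bears on the question, raised in [HS21], of whether convexity passes to diagonal limits.

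**Theorem 6** (Lipschitz problems)**.** *Let $\mathcal E_n$ be real-valued convex problems that are $L$-Lipschitz in the control. Assume that they converge diagonally in the Mosco sense to some $\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$ with $\mathcal E(\cdot,u)\not\equiv+\infty$ for all $u$. Then there is a least such limit $\mathcal E^+$, and it is a diagonally continuous convex problem. For $\mathcal E_n$ and $\mathcal E^+$, the functionals in Theorem 4 can be chosen $L$-Lipschitz in the control.*

*Proof.* Define

$$\mathcal E^+(v,u):=\sup_{u^n\rightharpoonup u}\limsup_n\mathcal E_n(v,u^n),\qquad D(u):=\inf_{u^n\rightharpoonup u}\liminf_n\mathcal E_n(u^n,u^n).$$

Condition (R) and the Lipschitz bound give $\mathcal E^+\le\mathcal E$. Together with (D) we obtain

$$\mathcal E(u,u)\le D(u)\le\mathcal E^+(u,u)\le\mathcal E(u,u).$$

Hence $\mathcal E^+(\cdot,u)$ is finite, convex and $L$-Lipschitz, and $\mathcal E^+$ is the least limit. The functions $D$ and $-\mathcal E^+(v,\cdot)$ are lower Γ-limits on $(U_{\rm ad},d)$, so they are lower semi-continuous. Thus $\mathcal E^+$ is diagonally continuous, with constant recovery sequences.

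In the proof of Theorem 4, replace $h$ by

$$\hat h(v,x):=\min_{w\in U_{\rm ad}}\big[h(w,x)+L\|v-w\|\big].$$

This function is convex and $L$-Lipschitz in $v$. Since $\varphi\le\hat h\le h$, assertion (i) of Theorem 4 persists. Condition (F′) follows by passing to weak limits of minimizers. Condition (R′) holds with $v^n=v$, by inserting a strong recovery sequence for a minimizer $w$. □

### 3.2 Application to Strongly Convex Problems

**Theorem 7** (Half the modulus)**.** *Let $U$ be a Hilbert space and $\mu>0$. Let the assumptions of Theorem 4 hold in the Mosco sense, with $\mathcal E_n$ and $\mathcal E$ being $\mu$-convex in the control. Then there are equivalent $\frac\mu2$-convex problems $\tilde{\mathcal E}_n$ and $\tilde{\mathcal E}$ such that $\tilde{\mathcal E}_n$ converges feedbackwise to $\tilde{\mathcal E}$ in the Mosco sense. Their best response operators satisfy*

$$u^n\rightharpoonup u\ \Longrightarrow\ \mathcal B_n(u^n)\to\mathcal B(u)\text{ in norm}.$$

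*If $U$ is infinite-dimensional and $U_{\rm ad}$ is its unit ball, then $\frac\mu2$ cannot be replaced by a larger number.*

*Proof.* The function $q(v,u):=\frac\mu2(v,v-u)$ vanishes on the diagonal and is continuous along $v^n\to v$, $u^n\rightharpoonup u$. So Theorem 4 applies to the convex problems $\mathcal E_n-q$ and $\mathcal E-q$. Add $\frac\mu4\|v\|^2$ to the resulting functionals. This preserves feedbackwise convergence. Since $\nabla q(u,u)=\frac\mu2u$, it also restores the original subdifferentials on the diagonal.

Now let $\tilde{\mathcal E}_n$ be any $\nu$-convex problems, $\nu>0$, that converge feedbackwise to $\tilde{\mathcal E}$ in the Mosco sense. Given $u^n\rightharpoonup u$, let $b^n$ minimize $\tilde{\mathcal E}_n(\cdot,u^n)$ and let $b$ minimize $\tilde{\mathcal E}(\cdot,u)$. For a recovery sequence $v^n\to b$, condition (F) and weak compactness give

$$\tfrac\nu2\|v^n-b^n\|^2\le\tilde{\mathcal E}_n(v^n,u^n)-\tilde{\mathcal E}_n(b^n,u^n)\to0 .$$

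Thus $b^n\to b$, which proves the assertion on best responses.

For optimality take $\mathcal E_n=\mathcal E=q$, and let $\tilde{\mathcal E}_n$ and $\tilde{\mathcal E}$ be equivalent problems as in the last paragraph. Let $(u^n)$ be orthonormal. The point $0$ minimizes $\tilde{\mathcal E}(\cdot,0)$, so $b^n\to0$. Since $\frac\mu2u^n\in\partial\tilde{\mathcal E}_n(u^n,u^n)$ and $0\in\partial\tilde{\mathcal E}_n(b^n,u^n)$, strong monotonicity yields

$$\nu\|u^n-b^n\|^2\le\tfrac\mu2(u^n,u^n-b^n).$$

In the limit, $\nu\le\frac\mu2$. □

### 3.3 Nash Equilibrium Problems

Theorem 4 applies to convex games, but the new functionals cannot always be games. Let $U_{\rm ad}$ be the product of two copies of the unit ball of $\ell^2$. The zero-sum game $\mathcal J_1(u)=(u_1,u_2)_{\ell^2}=-\mathcal J_2(u)$ has the functional

$$\mathcal E(v,u)=(v_1,u_2)_{\ell^2}-(u_1,v_2)_{\ell^2},$$

which is diagonally continuous in the Mosco sense.

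In an equivalent game, $u_2$ is a subgradient of the first player's cost at every $u_1$. So this cost differs from $\mathcal J_1$ by a function of $u_2$, and the analogous statement holds for the second player. Equivalent games therefore have functionals of the form $\mathcal E(v,u)+g(u)$.

Suppose that $\mathcal E+g_n$ converges feedbackwise to $\mathcal E+g$ in the Mosco sense. Take $u^n=(0,e_n)$, where $e_n$ are the unit vectors. Condition (R) at $v=0$ gives $\limsup_ng_n(u^n)\le g(0)$. Condition (F) with $v^n=(-e_n,0)$ gives $\liminf_ng_n(u^n)\ge g(0)+1$, a contradiction. Within the class of games, diagonal Mosco-convergence thus remains strictly more general.

## 4 Smooth Potentials for Quasi-Variational Inequalities

In this section $U$ is a separable Hilbert space. The functional $\mathcal E^{\rm QVI}$ is quadratic apart from the constraint, whereas its substitute in Section 2.1 has kinks. We determine how much smoothness is compatible with feedbackwise continuity.

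**Definition 8** (Potential with feedback)**.** Let $0\le\mu<\Lambda$. A *$(\mu,\Lambda)$-potential* of $T:U_{\rm ad}\to U$ is a function $\mathcal P:U\times U_{\rm ad}\to\mathbb R$ with the following properties:

(i) Every $\mathcal P(\cdot,u)$ is $\mu$-convex and has a $\Lambda$-Lipschitz gradient.

(ii) $\nabla\mathcal P(u,u)=T(u)$ for all $u\in U_{\rm ad}$.

(iii) If $u^n\rightharpoonup u$, then $\mathcal P(v,u^n)\to\mathcal P(v,u)$ and $\nabla\mathcal P(v,u^n)\to\nabla\mathcal P(v,u)$ in norm for every $v\in U$.

Given (i), condition (iii) is equivalent to the Mosco-convergence of $\mathcal P(\cdot,u^n)$ to $\mathcal P(\cdot,u)$. One direction follows from the gradient inequality. The other follows from the Lipschitz bound, because Mosco-convergence implies graph convergence of the subdifferentials [Att84, Theorem 3.66].

For every $C$ as in Section 2.1, the problem $\mathcal P(v,u)+I_{C(u)}(v)$ is feedbackwise continuous in the Mosco sense. Its equilibria are the solutions of $0\in T(u)+N_{C(u)}(u)$. For $T=A$, subtracting $(f(u),v)$ gives a problem equivalent to $\mathcal E^{\rm QVI}$.

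By (ii) and (iii), every potential satisfies

$$T(u^n)-T(u)=\nabla\mathcal P(u^n,u^n)-\nabla\mathcal P(u,u^n)+o(1)\quad\text{in norm, whenever }u^n\rightharpoonup u.\tag{3}$$

This will give the necessary conditions. The sufficient ones come from the next lemma.

**Lemma 9** (Interpolation)**.** *Let $\lambda>0$, let $y:U_{\rm ad}\to U$ and $c:U_{\rm ad}\to\mathbb R$ be bounded, and put $z(u):=u-\lambda y(u)$. Assume that*

$$\limsup_n\big[c(\bar u^n)+(y(\bar u^n),v-z(\bar u^n))\big]\le\liminf_nc(u^n)\tag{4}$$

*whenever $u^n\rightharpoonup u$, $\bar u^n\rightharpoonup u$ and $z(u^n)\rightharpoonup v$. Then $y+\mu\,\mathrm{id}$ has a $(\mu,\mu+\frac1\lambda)$-potential for every $\mu\ge0$.*

*Proof.* Let $X:=(U_{\rm ad},d)$ and let $B$ be a closed ball containing $z(U_{\rm ad})$. Define

$$\varphi(v,u):=\sup_{\bar u^n\rightharpoonup u}\limsup_n\big[c(\bar u^n)+(y(\bar u^n),v-z(\bar u^n))\big],$$

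$$\psi(v,u):=\inf\big\{\liminf_nc(u^n):\ u^n\rightharpoonup u,\ z(u^n)\rightharpoonup v\big\},$$

with $\inf\emptyset=+\infty$. The function $\varphi$ is finite, convex and Lipschitz in $v$. As an upper semi-continuous envelope in $u$, it satisfies (R′) with constant recovery sequences. The function $\psi$ is a lower semi-continuous envelope and satisfies (F′). By (4), $\varphi\le\psi$.

Take $h$ from Theorem 3 for the norm topology. Inserting constant sequences shows that

$$h(v,u)\ge c(u)+(y(u),v-z(u))\quad\text{for all }v,\qquad h(z(u),u)\le c(u).$$

Hence $y(u)\in\partial h(z(u),u)$. The Moreau envelope

$$h_\lambda(v,u):=\min_w\Big[h(w,u)+\frac1{2\lambda}\|v-w\|^2\Big]$$

is convex in $v$ and has a $\frac1\lambda$-Lipschitz gradient. For $v=u$ the minimum is attained at $z(u)$, so $\nabla h_\lambda(u,u)=y(u)$. Mosco-convergence implies pointwise convergence of the Moreau envelopes and pointwise norm convergence of their gradients [Att84, Theorem 3.26]. Therefore $\mathcal P(v,u):=h_\lambda(v,u)+\frac\mu2\|v\|^2$ is the required potential. □

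### 4.1 Linear Operators

The *essential norm* of $Q\in\mathcal L(U)$ is its distance from the compact operators. Equivalently,

$$\|Q\|_e=\sup\big\{\limsup_n\|Qw^n\|:\ w^n\rightharpoonup0,\ \|w^n\|\le1\big\}.$$

**Theorem 10** (Exact constants)**.** *Let $U_{\rm ad}$ have an interior point, let $A\in\mathcal L(U)$ and let $0\le\mu<\Lambda$. Then $A$ has a $(\mu,\Lambda)$-potential if and only if*

$$\Big\|A-\tfrac{\Lambda+\mu}2\,\mathrm{id}\Big\|_e\le\tfrac{\Lambda-\mu}2.\tag{5}$$

*Proof.* Put $\kappa:=\frac{\Lambda-\mu}2$ and $Q:=A-\frac{\Lambda+\mu}2\,\mathrm{id}$.

Let $\mathcal P$ be a potential. By the Baillon–Haddad theorem (cf. [BC17, Chapter 18]), $\nabla\mathcal P(\cdot,u)-\mu\,\mathrm{id}$ is $\frac1{2\kappa}$-cocoercive. Equivalently, $\nabla\mathcal P(\cdot,u)-\frac{\Lambda+\mu}2\,\mathrm{id}$ is $\kappa$-Lipschitz. Take an interior point $u$ and $w^n\rightharpoonup0$ with $\|w^n\|\le1$. For small fixed $t>0$, (3) applied to $u^n=u+tw^n$ gives $t\|Qw^n\|\le t\kappa+o(1)$. This proves (5).

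Conversely, assume (5). We apply Lemma 9 with $\lambda:=\frac1{2\kappa}$ and

$$y(u):=\kappa u+Qu,\qquad z(u)=\frac{\kappa u-Qu}{2\kappa},\qquad c(u):=\tfrac12(y(u),z(u))=\frac{\kappa^2\|u\|^2-\|Qu\|^2}{4\kappa}.$$

Since $c$ is a quadratic form, $u^n\rightharpoonup u$ implies $c(u^n)-c(u)=c(u^n-u)+o(1)$. By (5), $c$ is therefore weakly sequentially lower semi-continuous. The mappings $y$ and $z$ are weakly continuous. So in (4) we have $v=z(u)$, and the bracket equals

$$(y(\bar u^n),z(u))-c(\bar u^n)=2c(u)-c(\bar u^n)+o(1).$$

Its upper limit is at most $c(u)\le\liminf_nc(u^n)$. Thus (4) holds. Finally, $y+\mu\,\mathrm{id}=A$ and $\mu+\frac1\lambda=\Lambda$. □

For coercive $A$, the infimum of the attainable condition numbers $\Lambda/\mu$ is consequently

$$\frac{1+\sigma}{1-\sigma},\qquad\sigma:=\inf_{t>0}\|\mathrm{id}-tA\|_e .$$

Here $\sigma$ is the essential counterpart of the sine of Gustafson's operator angle [Gus68].

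For example, let $U$ be infinite-dimensional and $A=\mathrm{id}+K$ with $K$ anti-symmetric. Then (5) becomes $(1-\mu)(\Lambda-1)\ge\|K\|_e^2$. The quadratic part of $\mathcal E^{\rm QVI}$ has condition number $1$, while feedbackwise continuity raises the optimal value to $\big(\|K\|_e+\sqrt{1+\|K\|_e^2}\,\big)^2$.

The convergence in Definition 8 (iii) cannot in general be made uniform in the control.

**Proposition 11.** *Let $U_{\rm ad}$ have an interior point and let $A\in\mathcal L(U)$. Let $\mathcal E$ be a real-valued convex problem with $Au\in\partial\mathcal E(u,u)$ for all $u$. If $\mathcal E(\cdot,u^n)\to\mathcal E(\cdot,u)$ uniformly on $U_{\rm ad}$ whenever $u^n\rightharpoonup u$, then the anti-symmetric part $K$ of $A$ is compact.*

*Proof.* Let $u$ be an interior point and $w^n\rightharpoonup0$. After rescaling $(w^n)$, all points

$$p_j^n:=u+\cos\big(\tfrac{2\pi j}m\big)w^n+\sin\big(\tfrac{2\pi j}m\big)Kw^n,\qquad m\ge3,\quad 0\le j\le m,$$

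lie in $U_{\rm ad}$. For fixed $m$ they converge weakly to $u$. Hence

$$(Ap_j^n,p_{j+1}^n-p_j^n)\le\mathcal E(p_{j+1}^n,p_j^n)-\mathcal E(p_j^n,p_j^n)=\mathcal E(p_{j+1}^n,u)-\mathcal E(p_j^n,u)+o(1).$$

Summed over $0\le j<m$, the right-hand side is $o(1)$. The left-hand side sums to $m\sin(\frac{2\pi}m)\|Kw^n\|^2+O(\frac1m)$, where the error comes from $A_{\rm sym}$ and is uniform in $n$. Letting first $n\to\infty$ and then $m\to\infty$, we obtain $Kw^n\to0$. □

### 4.2 Nonlinear Operators

For nonlinear operators, [HS21, Section 2.3] points to the cyclically monotone case. The next result shows that cyclic monotonicity is not needed, even if a smooth, feedbackwise continuous functional is required.

**Theorem 12** (Operators with a smooth potential)**.** *An operator $T:U_{\rm ad}\to U$ has a $(\mu,\Lambda)$-potential for some $0<\mu<\Lambda$ if and only if there are $m,M>0$ such that every sequence $u^n\rightharpoonup u$ in $U_{\rm ad}$ satisfies*

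$$\begin{aligned}\liminf_n\big[(T(u^n)-T(u),u^n-u)-m\|u^n-u\|^2\big]&\ge0,\\ \limsup_n\big[\|T(u^n)-T(u)\|-M\|u^n-u\|\big]&\le0.\end{aligned}\tag{6}$$

*In that case one can take $\mu=\frac m2$ and $\Lambda=\frac m2+\frac{4M^2}m$. In particular, every sum of a strongly monotone Lipschitz operator and a completely continuous operator on $U_{\rm ad}$ has such a potential.*

*Proof.* If a potential exists, then (3) gives (6) with $m=\mu$ and $M=\Lambda$.

Conversely, assume (6). By weak compactness, $T$ is bounded. We apply Lemma 9 with

$$\lambda:=\frac m{4M^2},\qquad y:=T-\tfrac m2\,\mathrm{id},\qquad c(u):=\tfrac m4\|u\|^2-\tfrac\lambda2\|y(u)\|^2 .$$

To verify (4), pass to subsequences that realize the upper and the lower limit. We may further assume that $y(u^n)-y(u)\rightharpoonup p$ and that the limits

$$a:=\lim_n\|u^n-u\|^2,\qquad b:=\lim_n\|y(u^n)-y(u)\|^2,\qquad s:=\lim_n(y(u^n),u^n-u)$$

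exist. Define $\bar p,\bar a,\bar b,\bar s$ in the same way for $\bar u^n$. From (6) we get $s\ge\frac m2a$ and $b\le(M^2-\frac34m^2)a$, so that $\lambda b\le\frac m4a$. Moreover, $\|p\|^2\le b$. The same inequalities hold for the barred quantities.

Since $v=z(u)-\lambda p$, we have

$$v-z(\bar u^n)=u-\bar u^n+\lambda\big(y(\bar u^n)-y(u)\big)-\lambda p .$$

Hence the left-hand side of (4) equals

$$c(u)+\tfrac m4\bar a+\tfrac\lambda2\bar b-\bar s-\lambda(y(u),p)-\lambda(\bar p,p),$$

while the right-hand side equals $c(u)+\frac m4a-\frac\lambda2b-\lambda(y(u),p)$. Using $(\bar p,p)\ge-\frac12(b+\bar b)$ and $\bar s\ge\frac m2\bar a$, the right-hand side exceeds the left-hand side by at least

$$\big(\tfrac m4a-\lambda b\big)+\big(\tfrac m4\bar a-\lambda\bar b\big)\ge0 .$$

Lemma 9 with $\mu=\frac m2$ completes the proof. □

## 5 Conclusion

For convex problems on bounded, closed, convex subsets of separable reflexive spaces, diagonal convergence to a diagonally continuous limit is feedbackwise convergence of equivalent functionals. The advantage of the diagonal notion lies in the descriptions it admits. In the Mosco case, insisting on feedbackwise convergence can destroy the game structure, halve the modulus of convexity and raise the condition number by the amount found in Theorem 10. Apart from Section 2.1, our constructions rely on selection theorems and are not explicit. We have not treated quasi-convex functionals, unbounded admissible sets or non-separable spaces.

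## References

[ALM18] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 274:3003–3032, 2018.

[Att84] H. Attouch. *Variational Convergence for Functions and Operators*. Pitman, 1984.

[BC17] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[CFL26] J. Cotrina, R. Fierro, and R. López. Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789, 2026.

[DM93] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[Gli52] I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3:170–174, 1952.

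[GOY03] V. Gutev, H. Ohta, and K. Yamazaki. Selections and sandwich-like properties via semi-continuous Banach-valued functions. *Journal of the Mathematical Society of Japan*, 55:499–521, 2003.

[GP09] G. Gürkan and J.-S. Pang. Approximations of Nash equilibria. *Mathematical Programming*, 117:223–253, 2009.

[Gus68] K. Gustafson. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society*, 74:488–492, 1968.

[HS21] M. Hintermüller and S.-M. Stengl. A generalized Γ-convergence concept for a type of equilibrium problems. WIAS Preprint 2879, 2021.

[JW14] A. Jofré and R. J-B Wets. Variational convergence of bifunctions: motivating applications. *SIAM Journal on Optimization*, 24:1952–1979, 2014.

[Kra85] E. Krauss. A representation of maximal monotone operators by saddle functions. *Revue Roumaine de Mathématiques Pures et Appliquées*, 30:823–837, 1985.

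[KS19] C. Kanzow and D. Steck. Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods. *SIAM Journal on Optimization*, 29:3174–3200, 2019. Numbering as in arXiv:1810.00406.

[Lio69] J.-L. Lions. *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod, 1969.

[LM97] M. B. Lignola and J. Morgan. Convergence of solutions of quasi-variational inequalities and applications. *Topological Methods in Nonlinear Analysis*, 10:375–385, 1997.

[Mic56] E. Michael. Continuous selections. I. *Annals of Mathematics*, 63:361–382, 1956.

[Mos71] U. Mosco. On the continuity of the Young–Fenchel transform. *Journal of Mathematical Analysis and Applications*, 35:518–535, 1971.

[Nep85] G. M. Nepomnyashchii. Continuous multivalued selections of lower semicontinuous mappings. *Siberian Mathematical Journal*, 26:566–572, 1985.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.
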